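# The Exact Asymptotic Regret of Thompson Sampling Algorithms for Exponential Family Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the expected regret of Thompson sampling (TS) to leading order, whether or not the algorithm is optimal. For a general sampling distribution, we bound the $K$-armed regret on both sides by a sum of one-armed quantities. Each sub-optimal arm contributes a logarithmic term. The optimal arm contributes the time it would spend losing to a constant close to the second-best mean $\mu_2$. The bounds become an asymptotic equality for every atomless prior with full support, proper or improper, on a one-dimensional exponential family whose rewards are bounded below.

The resulting formula contradicts the standard theorem that TS with the Jeffreys prior is asymptotically optimal for exponential families. For exponential rewards, its regret exceeds the Lai–Robbins bound by $(1+o(1))\mu_2\log T$. For every $a\in(0,1)$, there is a family on $[0,1]$ on which its regret is of order $T^a$. We also compute the exact cost of removing the factor $(n-1)/n$ from the ExpTS algorithm. Finally, we show that TS with the uniform prior on the mean has the finite-time and asymptotic guarantees of ExpTS on every family with bounded variance.

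## 1 Introduction

In the multi-armed bandit problem, an agent plays one of $K$ arms in each round and receives a random reward from that arm. Order the mean rewards as $\mu_1\ge\mu_2\ge\dots\ge\mu_K$, and let $\Delta_i=\mu_1-\mu_i$. The regret after $T$ rounds is $R_\mu(T)=\sum_i\Delta_i\mathbb E[T_i(T)]$, where $T_i(T)$ counts the pulls of arm $i$. For exponential family rewards, Lai and Robbins (1985) showed that a policy with sub-polynomial regret on all instances satisfies
$$\liminf_{T\to\infty}\frac{R_\mu(T)}{\log T}\ge C^*:=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_1)}.$$
A policy that attains this bound is *asymptotically optimal*. Two finite-time criteria are also standard for rewards with variance at most $V$. A policy is *sub-UCB* if its regret is $O(\sum_{i:\Delta_i>0}(\Delta_i+V\log T/\Delta_i))$ (Lattimore, 2018). It is *minimax optimal* if its regret is $O(\sum_i\Delta_i+\sqrt{VKT})$.

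Thompson sampling draws a random estimate of each mean and plays the arm with the largest draw. The theorem of Korda, Kaufmann and Munos (2013) states that TS with the Jeffreys prior is asymptotically optimal on every one-dimensional exponential family. To obtain finite-time bounds, Jin, Xu, Xiao and Anandkumar (2022) replaced the posterior by a distribution with tails $\frac12e^{-nb_n\mathrm{kl}}$, where $n$ is the number of pulls and $b_n=(n-1)/n$. They call the result ExpTS. Its variant ExpTS$^+$ uses the empirical mean in place of a draw with probability $1-1/K$.

Their analysis separates two errors: over-estimating a sub-optimal arm and under-estimating the optimal arm. The second is the difficult one, and the frequentist theory of TS largely consists of upper bounds on it. Such bounds cannot tell whether a design choice, such as the prior or the factor $b_n$, affects the algorithm or only its analysis.

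In this paper, we compute what under-estimation costs. Our **main contributions** are as follows.

- For a general sampling distribution, we bound the regret above and below by the same two one-armed terms (Theorem 4.3). This result does not require an exponential family or a posterior.
- For posterior sampling with rewards bounded below, we turn these bounds into an asymptotic equality. It covers the logarithmic, polynomial and intermediate regimes (Theorem 4.4).
- We evaluate the formula for the Jeffreys prior (Theorem 4.6). The theorem of Korda et al. (2013) is false for Gamma rewards, one of their listed examples. On other families the regret is polynomial, with any exponent below one.
- We find the regret constants of ExpTS and ExpTS$^+$ with $b_n=1$ (Theorem 4.9). Both exceed $C^*$, and the greedy step multiplies the excess by $K$.
- We prove finite-time bounds with absolute constants for exact TS with the uniform prior on the mean (Theorem 5.1).

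**Table 1.** Leading term of the regret for exponentially distributed rewards. Here $r=\mu_2/\mu_1<1$ and $\phi(r)=\sum_{s\ge1}(sr/e)^s/s!$.

| Sampling distribution | Leading term of $R_\mu(T)$ | Reference |
|---|---|---|
| Posterior, prior $dm$ (two initial pulls) | $C^*\log T$ | Remark 4.5 |
| Posterior, Jeffreys prior $dm/m$ | $(C^*+\mu_2)\log T$ | Theorem 4.6 |
| Posterior, prior $dm/m^2$ (flat in the rate) | $\Delta_2\,r\sqrt{2\pi T}$ | Proposition 4.8 |
| ExpTS with $b_n=1$ | $(C^*+2\Delta_2\phi(r))\log T$ | Theorem 4.9 |
| ExpTS$^+$ with $b_n=1$ | $(C^*+2K\Delta_2\phi(r))\log T$ | Theorem 4.9 |

The main difficulty is the lower bound. An under-estimated optimal arm can be rescued when all its competitors draw low samples. We construct the process so that every possible rescue is charged to a finite list of draws of the second arm, and this list is independent of the optimal arm.

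**Notations.** We write $X_{is}$ for the $s$-th reward of arm $i$, and $\hat\mu_{is}$ for the average of its first $s$ rewards. The arm played in round $t$ is $A_t$. We set $\log^+x=\max\{0,\log x\}$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ is bounded above and below by positive constants. The letter $c$ denotes a positive constant that may change between occurrences and never depends on $T$.

## 2 Related Work

Kaufmann et al. (2012) and Agrawal and Goyal (2017) proved asymptotic optimality of TS for Bernoulli rewards. The latter bound under-estimation by a sum of expected odds, an argument generalized by Kveton et al. (2019) and in Theorem 36.2 of Lattimore and Szepesvári (2020). Our Lemma A.1 is a pathwise form of it. Baudry et al. (2023) give general sufficient conditions for optimality of randomized policies. Han (2026) describes typical pull counts under general sampling schemes, whereas the extra term studied here comes from rare events. Fan and Glynn (2021) show that asymptotically optimal policies have heavy-tailed regret.

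The closest lower bound is due to Honda and Takemura (2014). For Gaussian rewards with unknown variance, they show that some improper priors are suboptimal because an unlucky start causes a very long wait. We use the same mechanism. Their bound treats two arms with the second mean known, does not identify the constant, and is presented as a feature of multi-parameter models. Related results for Pareto and uniform models are due to Lee et al. (2023, 2024).

Qin et al. (2025) adopt the factor $(n-1)/n$ for Maillard sampling after observing that an integral in the analysis diverges for exponential rewards. Theorem 4.9 shows that for ExpTS the divergence is a real cost. Jin et al. (2022) prove finite-time bounds for exact TS with Gaussian and Bernoulli rewards. Jin et al. (2023) analyze greedy mixtures of particular posteriors for four named families. Theorem 5.1 uses one prior for all families with bounded variance.

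## 3 Preliminary on Exponential Family Distributions

Let $\rho$ be a measure on $\mathbb R$ that is not a point mass, and let $\psi(\eta)=\log\int e^{\eta x}\rho(dx)$. The family consists of the laws $e^{\eta x-\psi(\eta)}\rho(dx)$, with $\eta$ in the interior of $\{\psi<\infty\}$. We assume that the means $m=\psi'(\eta)$ fill the interior $\mathcal M=(\mu_-,\mu_+)$ of the convex hull of the support. We write $\eta(m)$ for the inverse map, $\eta_i=\eta(\mu_i)$, and $V(m)=\psi''(\eta(m))$. Then
$$\mathrm{kl}(m,m')=\int_m^{m'}\frac{x-m}{V(x)}\,dx .$$
We use the Chernoff bound $\mathbb P(\hat\mu_{is}\le x)\le e^{-s\,\mathrm{kl}(x,\mu_i)}$ for $x\le\mu_i$, and its mirror image.

The likelihood of $s$ rewards with sum $S_s=s\hat\mu_s$ is $L_s(m)=\exp(\eta(m)S_s-s\psi(\eta(m)))$. It satisfies
$$\frac{d}{dm}\log L_s(m)=\frac{s(\hat\mu_s-m)}{V(m)}.\tag{3.1}$$

A measure $\pi$ on $\mathcal M$ is an *admissible prior* for $n_0$ initial pulls if:

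- it is atomless, finite on compact sets and positive on open intervals; and
- $\int L_{n_0}\,d\pi<\infty$ almost surely.

Since $\sup_mL_1(m)<\infty$ almost surely, the posterior is then proper for all $s\ge n_0$. The integral $\int L_s\,d\pi$ is convex in $S_s$, so it is finite and continuous for $S_s\in s\mathcal M$. The *Jeffreys prior* is $\sqrt{\psi''(\eta)}\,d\eta$.

We say that the family has a *power-law endpoint* of index $\alpha>0$ if $\mu_-=0$ and $\rho([0,x])\sim c_0x^\alpha$ as $x\downarrow0$, for some $c_0>0$. Gamma rewards with shape $k$ have $\alpha=k$. The family generated by Lebesgue measure on $[0,1]$ has $\alpha=1$ and bounded variance.

## 4 Thompson Sampling with a General Sampling Distribution

We use the template of Jin et al. (2022). The sampling distribution $\mathcal P_{is}$ is a law on $[-\infty,\infty]$ that depends measurably on the first $s$ rewards of arm $i$. Rewards are i.i.d. for each arm and independent across arms.

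> **Algorithm 1 (Thompson sampling).** Play each arm $n_0\ge1$ times. In each later round $t$, draw $\theta_i(t)\sim\mathcal P_{i,T_i(t-1)}$ independently for all $i$. Play the arm with the largest draw, breaking ties by index.

The *greedy step* with parameter $p\in(0,1]$ replaces $\mathcal P_{is}$ by $p\mathcal P_{is}+(1-p)\delta_{\hat\mu_{is}}$. Throughout this section we assume $\mu_1>\mu_2$.

### 4.1 Under-Estimation as a One-Armed Problem

For $s\ge n_0$, define
$$G_{is}(u)=\mathcal P_{is}\big((u,\infty]\big),\qquad O_{is}(u)=\frac1{G_{is}(u)}-1 .$$
Suppose that arm $i$ competes against the constant $u$ and is pulled only when its draw exceeds $u$. Let $N_{is}(u)$ be the number of rounds it loses between its $s$-th and $(s+1)$-th pulls. Given the rewards, these variables are independent and geometric. They satisfy $\mathbb P(N_{is}(u)\ge n)=(1-G_{is}(u))^n$ and have mean $O_{is}(u)$. Put
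$$W_i(u)=\sum_{s\ge n_0}N_{is}(u),\qquad U(u,T)=\mathbb E\min\{W_1(u),T\}.$$
The function $U$ involves only the optimal arm. The usual analysis bounds it by $\sum_s\mathbb E[O_{1s}(u)]$, which may be infinite. We show that $U$ is the right quantity for both upper and lower bounds.

In the next two statements, $\mathcal M=(\mu_-,\mu_+)$ may be any open interval containing the means.

**Assumption 4.1.** For every arm $i$ and every $\epsilon>0$:

(a) $0<G_{is}(u)<1$ almost surely, for all $s\ge n_0$ and $u\in\mathcal M$.

(b) $\sum_s s\,\mathbb E\big[\mathcal P_{is}(|\theta-\mu_i|>\epsilon)\big]<\infty$.

(c) If $i\ge2$, there is a continuous $I_i:(\mu_i,\mu_+)\to(0,\infty)$, not depending on $\epsilon$, such that for each $u\in(\mu_i,\mu_+)$,
$$\sum_s\mathbb P\big(|s^{-1}\log G_{is}(u)+I_i(u)|>\epsilon\big)<\infty.$$

The assumption says that the draws concentrate at a definite rate. It places no bound on under-estimation after a small number of pulls.

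**Definition 4.2.** The sampling distribution has *deep traps* if every $\mathcal P_{is}$ is carried by $(\mu_-,\infty]$ and, for all $\mu_-<u_0<u<\mu_1$ and $H>0$,
$$\sum_s\mathbb E\big[O_{1s}(u)\,\mathbb 1\{O_{1s}(u_0)\le H\}\big]<\infty .$$

In words, long waits matter only when the draws of the optimal arm are near the bottom of $\mathcal M$.

### 4.2 Regret Analysis for General Sampling Distributions

**Theorem 4.3.** Suppose that Assumption 4.1 holds, and let $C=\sum_{i\ge2}\Delta_i/I_i(\mu_1)$. For all $\mu_-<u<\mu_2<v<\mu_1$, as $T\to\infty$,
$$(1-o(1))\big[C\log T+q\,\Delta_2U(u,T)\big]\le R_\mu(T)\le(1+o(1))\big[C\log T+\Delta_2U(v,T)\big],$$
where $q=\mathbb E\prod_{s\ge n_0}G_{2s}(u)>0$. If the traps are deep, the lower bound holds with $q$ replaced by $1$.

Thus the two errors add. The cost of under-estimation is paid once, at the smallest gap, regardless of the number of arms.

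### 4.3 Regret Analysis for Posterior Distributions

**Theorem 4.4.** Let the rewards come from an exponential family, and let $\mathcal P_{is}$ be the posterior of the mean under an admissible prior $\pi$. Then Assumption 4.1 holds with $I_i=\mathrm{kl}(\mu_i,\cdot)$, and the traps are deep. If in addition $\mu_->-\infty$, then
$$R_\mu(T)\sim C^*\log T+\Delta_2\,U(\mu_2,T).\tag{4.1}$$
In that case, for any fixed $m_0\in\mathcal M$,
$$U(\mu_2,T)\asymp\Lambda(T):=\mathbb E_{m_0}\min\Big\{T,\ \int_{m\le m_0}\frac{L_{n_0}(m)}{L_{n_0}(m_0)}\,\pi(dm)\Big\},\tag{4.2}$$
where $\mathbb E_{m_0}$ is the expectation over $n_0$ rewards with mean $m_0$.

**Remark 4.5.** The function $\Lambda$ does not depend on the instance. For rewards bounded below, the regret therefore has the same order, $\log T+\Lambda(T)$, on all instances with a unique optimal arm. Fubini's theorem gives $\Lambda(T)\le\pi((\mu_-,m_0])$, so any admissible prior that is finite near $\mu_-$ attains $C^*$. This covers the Jeffreys prior for Bernoulli and Poisson rewards. It also covers the uniform prior on the mean for exponential rewards, with $n_0=2$.

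### 4.4 The Jeffreys Prior

**Theorem 4.6.** Run Algorithm 1 with the Jeffreys prior.

(i) If the family has a power-law endpoint of index $\alpha$ and the prior is admissible, then
$$\lim_{T\to\infty}\frac{R_\mu(T)}{\log T}=C^*+\Delta_2\sum_{s\ge n_0}\Big[s\sqrt\alpha\int_{\eta>\eta_2}e^{s(\psi(\eta_1)-\psi(\eta))}\sqrt{\psi''(\eta)}\,d\eta\Big]^{-1}.$$
This limit is finite and strictly larger than $C^*$.

(ii) For Gamma rewards with shape $k$ and $r=\mu_2/\mu_1$, the limit is $C^*+\Delta_2r^{kn_0}/(1-r^k)$. For exponential rewards and $n_0=1$, it is $C^*+\mu_2$.

(iii) For every $a\in(0,1)$, there is an exponential family on $[0,1]$ for which the prior is admissible with $n_0=1$, and $R_\mu(T)\asymp T^a$ on every instance with a unique optimal arm.

**Remark 4.7.** With $n_0=1$ this is the algorithm of Korda et al. (2013), so their Theorem 1 does not hold as stated. Part (ii) shows that no fixed number of initial pulls repairs it.

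The failure can be seen directly for exponential rewards. After one reward $X$, we have $1-G_{11}(u)=e^{-X/u}$. Hence
$$\mathbb P(N_{11}(u)\ge t)=\mathbb E e^{-tX/u}=\frac{u}{u+t\mu_1}.$$
The construction in Lemma A.4 then gives $\mathbb P(T_1(t)=1)\ge qu/(u+t\mu_1)$ for $u<\mu_2$. This contradicts Step 2 of their proof, which asserts that $\sum_t\mathbb P(T_1(t)\le t^\beta)<\infty$ for $\beta\in(0,1)$.

Formula (4.1) also gives exact constants when the regret is polynomial.

**Proposition 4.8.** For exponential rewards, $n_0=1$ and the flat prior on the rate $1/m$,
$$R_\mu(T)\sim\Delta_2\,\frac{\mu_2}{\mu_1}\sqrt{2\pi T}.$$

### 4.5 The ExpTS Sampling Distribution

The ExpTS distribution gives mass $\frac12e^{-sb_s\mathrm{kl}(\hat\mu_{is},x)}$ to the tail beyond $x$, on either side of $\hat\mu_{is}$. Any remaining mass is placed at the endpoints of $\mathcal M$. ExpTS has $p=1$, and ExpTS$^+$ has $p=1/K$.

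**Theorem 4.9.** Suppose that the family has a power-law endpoint of index $\alpha$. With $n_0=1$, $b_s\equiv1$ and greedy parameter $p$,
$$\lim_{T\to\infty}\frac{R_\mu(T)}{\log T}=C^*+\frac{2\Delta_2}{p}\sum_{s\ge1}\frac{(\alpha s/e)^{\alpha s}}{\Gamma(\alpha s+1)}\,e^{-s(\psi(\eta_1)-\psi(\eta_2))}.$$

Hence the factor $(n-1)/n$ cannot simply be dropped, even for rewards in $[0,1]$.

## 5 Finite-Time Regret with the Uniform Prior on the Mean

The Jeffreys prior can fail because it may have infinite mass near $\mu_-$, even when $\mu_-$ is finite. The uniform prior on the mean avoids this, and it also gives finite-time bounds. In this section the optimal arm need not be unique.

**Theorem 5.1.** Suppose that $V(m)\le V$ on $\mathcal M$. Run Algorithm 1 with $n_0=1$ and the posterior under Lebesgue measure on $\mathcal M$. There is an absolute constant $c$ such that the following hold for all $T>K$.

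(i) If $0<\epsilon<\Delta_i/3$ and $\ell=\log(T\epsilon^2/V)\ge1$, then
$$\mathbb E[T_i(T)]\le1+\frac{\ell}{\mathrm{kl}(\mu_i+2\epsilon,\mu_1-\epsilon)}+\frac{cV\sqrt\ell}{\epsilon^2}.$$
Consequently the algorithm is asymptotically optimal and sub-UCB, and $R_\mu(T)\le c\big(\sum_i\Delta_i+\sqrt{VKT\log K}\big)$.

(ii) With the greedy step $p=1/K$, the algorithm is asymptotically optimal and $R_\mu(T)\le c\big(\sum_i\Delta_i+\sqrt{VKT}\big)$.

**Remark 5.2.** Gaussian-TS and Bernoulli-TS in Jin et al. (2022) both use this prior, so their bounds are special cases. The guarantees of ExpTS therefore do not require leaving posterior sampling. In addition, the single inequality in (i) yields the asymptotic and finite-time statements together.

## 6 Conclusions

We reduced the asymptotic regret of Thompson sampling to one-armed problems, and evaluated these for posterior distributions and for the ExpTS distribution. Under-estimation of the optimal arm can change the logarithmic constant or dominate the regret. Both outcomes occur for the Jeffreys prior in one dimension.

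Two cases remain incomplete. For rewards unbounded below, we prove matching constants only with thresholds $u<\mu_2<v$, and we do not show that the gap between them closes. Without deep traps, our lower bound loses the factor $q$.

## Appendix A Proof of Theorem 4.3

### A.1 Proof of the Main Result

Let $\mathcal X$ be the $\sigma$-field generated by all reward sequences, including rewards never observed. *Phase $s$* of arm $i$ consists of the rounds $t>Kn_0$ with $T_i(t-1)=s$. A round is *$x$-low* if all $K$ draws are at most $x$. Let $Z(x)$ be the total number of $x$-low rounds. Let $B_i(x)$ count the rounds $Kn_0<t\le T$ with $A_t=i$ and $\theta_i(t)>x$.

For $x\in(\mu_-,\mu_j)$, parts (a) and (b) of Assumption 4.1 show that $\Sigma_j(x):=\sum_sO_{js}(x)$ is almost surely finite. Hence so is $W_j(x)$. We use four lemmas.

**Lemma A.1.** For any arm $j$ and $x\in\mathcal M$, the process can be constructed, given $\mathcal X$, so that $Z(x)\le W_j(x)$.

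**Lemma A.2.** For $i\ge2$, $x\in(\mu_i,\mu_+)$ and $0<\epsilon<I_i(x)$, we have $B_i(x)\le\log T/(I_i(x)-\epsilon)+D$, where $D\ge0$ and $\mathbb ED$ is bounded in $T$.

**Lemma A.3.** For $i\ge2$ and $\epsilon>0$, we have $\mathbb P\big(T_i(T)\ge(1-\epsilon)\log T/I_i(\mu_1)\big)\to1$.

**Lemma A.4.** Let $u\in(\mu_-,\mu_2)$. The process can be constructed together with variables $0\le W'\le W_1(u)$ and $\sigma\ge0$ such that $\mathbb E\sigma<\infty$ and
$$T-T_1(T)\ge\min\{W',T\}-\sigma,\qquad \mathbb E\min\{W',T\}\ge qU(u,T).$$
If the traps are deep, then for every $\epsilon>0$ we also have $\mathbb E\min\{W',T\}\ge(1-\epsilon)U(u,T)-O(1)$.

**Regret Decomposition.** Fix $v'\in(v,\mu_1)$. Fix $w\in(\mu_-,\mu_2)$ above every mean that is smaller than $\mu_2$. Set $v_i=v$ if $\mu_i=\mu_2$, and $v_i=w$ otherwise, so that $v_i>\mu_i$. Classify each pull of an arm $i\ge2$ after initialization by its draw:

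- term $A$ if $\theta_i(t)\le v_i$;
- term $B$ if $v_i<\theta_i(t)\le v'$;
- term $B'$ if $\theta_i(t)>v'$.

**Bounding Term $A$.** These pulls occur in $v_i$-low rounds. By Lemma A.1, the arms with mean $\mu_2$ together contribute regret at most $\Delta_2U(v,T)$.

For the remaining arms, let $Y_j=\mathbb E[\min\{W_j(w),T\}\mid\mathcal X]$. This is a function of the rewards of arm $j$, and $Y_2\le\Sigma_2(w)$. Applying Lemma A.1 with $j=1$ and with $j=2$, and using independence, we obtain for every $H>0$
$$\mathbb E\min\{Z(w),T\}\le\mathbb E\min\{Y_1,Y_2\}\le H+\mathbb P(\Sigma_2(w)>H)\,U(v,T).$$
Since $H$ is arbitrary, this is $o(\log T+U(v,T))$.

**Bounding Term $B$.** The number of these pulls of arm $i$ is at most $\min\{Z(v'),B_i(v_i)\}$. By Lemma A.2, this is at most $\min\{Z(v'),c\log T\}+D$. By Lemma A.1, $Z(v')$ is almost surely finite. Dominated convergence shows that the expectation is $o(\log T)$.

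**Bounding Term $B'$.** Lemma A.2 bounds the expected number of these pulls by $\log T/(I_i(v')-\epsilon)+O(1)$. Adding the three terms, and then letting $\epsilon\downarrow0$ and $v'\uparrow\mu_1$, proves the upper bound.

**The Lower Bound.** Use the construction of Lemma A.4, and put $h=\sqrt{\log T}$. Splitting on the value of $W_1(u)$ gives
$$R_\mu(T)\ge\sum_{i\ge2}\Delta_i\,\mathbb E\big[T_i(T)\mathbb 1\{W_1(u)\le h\}\big]+\Delta_2\,\mathbb E\big[(T-T_1(T))\mathbb 1\{W_1(u)>h\}\big].$$
Since $\mathbb P(W_1(u)\le h)\to1$, Lemma A.3 shows that the first term is at least $(1-o(1))C\log T$. Since $W'\le W_1(u)$, the second term is at least $\Delta_2(\mathbb E\min\{W',T\}-h-\mathbb E\sigma)$. Lemma A.4 now gives both lower bounds. ∎

### A.2 Proof of Supporting Lemmas

**Proof of Lemma A.1.** Given $\mathcal X$, prepare for each $s$ an independent list $\zeta_{s1},\zeta_{s2},\dots$ of i.i.d. draws from $\mathcal P_{js}$. Let $N_{js}(x)$ be the number of entries before the first one above $x$.

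In each round, generate the draws of the other arms first. If they are all at most $x$, take $\theta_j(t)$ to be the next unused entry of the list for the current phase of arm $j$. Otherwise use a fresh draw. This produces the correct process.

Every $x$-low round uses a list entry that is at most $x$. The first entry above $x$, if it is used, causes a pull of arm $j$ and ends the phase. So the $x$-low rounds of phase $s$ use distinct entries among $\zeta_{s1},\dots,\zeta_{s,N_{js}(x)}$. Summing over $s$ proves the claim. ∎

**Proof of Lemma A.2.** Let $n^*=\log T/(I_i(x)-\epsilon)$. Each phase contains at most one pull of arm $i$, so phases $s\le n^*$ contribute at most $n^*$. The phases with $G_{is}(x)>e^{-s(I_i(x)-\epsilon)}$ are finite in expected number, by Assumption 4.1(c). In every other phase $G_{is}(x)\le1/T$. These phases contain, in expectation, at most one round $t\le T$ with $\theta_i(t)>x$. ∎

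**Proof of Lemma A.3.** Fix $x\in(\mu_1,\mu_+)$. By parts (a) and (b) of Assumption 4.1,
$$\omega=\prod_{j\ne i}\inf_s\,(1-G_{js}(x))>0\quad\text{almost surely}.$$
Given $\mathcal X$ and the past, arm $i$ is played with probability at least $\omega G_{is}(x)$ in each round of its phase $s$. The conditional expected time of its $n$-th pull is thus at most
$$Kn_0+\omega^{-1}\sum_{s<n}\frac1{G_{is}(x)}\le e^{n(I_i(x)+o(1))}\quad\text{almost surely},$$
by part (c) and the Borel–Cantelli lemma. For $n=\lceil(1-\epsilon/2)\log T/I_i(x)\rceil$, this is $o(T)$. Markov's inequality and dominated convergence give $\mathbb P(T_i(T)<n)\to0$. Take $x$ close to $\mu_1$. ∎

**Proof of Lemma A.4.** Given $\mathcal X$, prepare independent lists $\xi_{s1},\xi_{s2},\dots$ of i.i.d. draws from $\mathcal P_{1s}$. Use $\xi_{sl}$ as the draw of arm 1 in the $l$-th round of its phase $s$. Let $N_{1s}(u)$ be the number of entries before the first one above $u$. Generate the draws of arm 2 as in Lemma A.1, with $j=2$ and $x=u$.

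Call a pull of arm 1 a *rescue* if its draw is at most $u$. Let $W'$ be the sum of $N_{1s}(u)$ over the phases $s$ that do not end in a rescue. Let $\sigma$ be the largest $s$ with $N_{1s}(u)\ge1$, or $0$ if there is none. By Assumption 4.1(b),
$$\mathbb E\sigma\le\sum_ss\,\mathbb E[1-G_{1s}(u)]<\infty.$$

If $T_1(T)\le\sigma$, then $T-T_1(T)\ge T-\sigma$. Otherwise all phases $s\le\sigma$ are complete by time $T$. Each one that did not end in a rescue contains at least $N_{1s}(u)$ sub-optimal pulls, so $T-T_1(T)\ge W'$. This proves the first inequality.

A rescue occurs only in a $u$-low round. Hence $W'=W_1(u)$ on the event $\{W_2(u)=0\}$. This event is independent of $W_1(u)$ and has probability $q$. We have $q>0$ because the factors $G_{2s}(u)$ are positive and $\sum_s(1-G_{2s}(u))<\infty$ almost surely. This proves the second inequality.

Now suppose that the traps are deep. Let $\zeta_*$ be the smallest of the $W_2(u)$ entries $\zeta_{sl}$ with $l\le N_{2s}(u)$, with $\zeta_*=\infty$ if there are none. Then $\zeta_*>\mu_-$ almost surely. Choose $u_0\in(\mu_-,u)$ and $H>0$ so that
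$$\mathbb P(\zeta_*\le u_0)+\mathbb E\min\{1,W_2(u)/H\}\le\epsilon .$$
Call phase $s$ of arm 1 *deep* if $O_{1s}(u_0)>H$.

Condition on $\mathcal X$, on the lists $\zeta$, and on all the indicators $\mathbb 1\{\xi_{sl}>u\}$. In each round, we can then determine whether the round is $u$-low before revealing the value of $\theta_1(t)$. In a $u$-low round of a deep phase $s$, this value exceeds $u_0$ with conditional probability
$$\frac{G_{1s}(u_0)-G_{1s}(u)}{1-G_{1s}(u)}\le G_{1s}(u_0)\le\frac1H .$$
There are at most $W_2(u)$ such rounds, and a rescue requires $\theta_1(t)\ge\theta_2(t)\ge\zeta_*$. So on $\{\zeta_*>u_0\}$, some deep phase ends in a rescue with conditional probability at most $W_2(u)/H$.

The pair $(\zeta_*,W_2(u))$ is independent of the rewards and lists of arm 1. Hence, given the rewards of arm 1 and all the $N_{1s}(u)$, no deep phase ends in a rescue with probability at least $1-\epsilon$. It follows that
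$$\mathbb E\min\{W',T\}\ge(1-\epsilon)\,\mathbb E\min\Big\{\sum_{s\text{ deep}}N_{1s}(u),T\Big\}\ge(1-\epsilon)U(u,T)-\sum_s\mathbb E\big[O_{1s}(u)\mathbb 1\{O_{1s}(u_0)\le H\}\big].$$
The last sum is finite by Definition 4.2. ∎

## Appendix B Proof of Theorem 4.4

From here on, $G_s$, $O_s$ and $N_s$ without an arm index refer to arm 1. If $N$ is geometric with mean $O$, then $\mathbb E\min\{N,T\}=O\big(1-(1+1/O)^{-T}\big)$. Therefore
$$\tfrac12\min\{O,T\}\le\frac{OT}{O+T}\le\mathbb E\min\{N,T\}\le\min\{O,T\}.\tag{B.1}$$

### B.1 Proof of the Main Result

We use two lemmas, proved in Section B.2.

**Lemma B.1.** Let $u\in(\mu_-,\mu_1)$, and let $J\subset(u,\mu_1)$ be a compact interval of positive length. There is $\gamma<1$ such that, for all Borel sets $E\subset(\mu_-,u]$ and all $s\ge j\ge0$,
$$\mathbb E\Big[\frac{\int_EL_s\,d\pi}{\int_{m>u}L_s\,d\pi}\ \Big|\ X_{11},\dots,X_{1j}\Big]\le\gamma^{s-j}\,\frac{\int_EL_j\,d\pi}{\int_JL_j\,d\pi},\qquad\text{where }L_0=1.$$

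When $\mu_-$ is finite, shift the rewards so that $\mu_-=0$. Take $\rho$ to be the member of the family with mean $m_0$, so that $L_s(m_0)=1$. Define
$$M_s=\int_{m\le m_0}L_s\,d\pi,\qquad d_s(u)=\int_{m>u}e^{-s\psi(\eta(m))}\,\pi(dm).$$

**Lemma B.2.** Let $\mu_-=0$ and $s\ge n_0$. The function $d_s$ is finite, positive and continuous. Both $M_s$ and $O_s(u)$ are non-increasing in $S_s$, and bounded when $S_s$ is bounded away from $0$. For every $u\in\mathcal M$ and $\epsilon\in(0,1)$, there is $c$ with
$$(1-\epsilon)\frac{M_s}{d_s(u)}-c\le O_s(u)\le(1+\epsilon)\frac{M_s}{d_s(u)}+c.\tag{B.2}$$
Moreover, for $\bar v\in(0,\mu_1)$ and $j\ge n_0$, there are $c$ and $\gamma<1$ with
$$\mathbb E[O_s(u)\mid X_{11},\dots,X_{1j}]\le c\,\gamma^{s-j}(1+M_j)\qquad\text{for all }s\ge j,\ u\le\bar v.\tag{B.3}$$

**Verifying Assumption 4.1.** Part (a) holds because $\pi$ has full support. Fix an arm $i$, a level $u\in(\mu_i,\mu_+)$ and a small $\delta>0$. Put $J_\delta=[\mu_i-\delta,\mu_i+\delta]$.

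When $x=\hat\mu_{is}\in J_\delta$, the posterior is proportional to $e^{-s\,\mathrm{kl}(x,m)}\pi(dm)$. By Section 3, $\int e^{-n_0\mathrm{kl}(x,m)}\pi(dm)\le c$ uniformly over $x\in J_\delta$. Hence
$$\pi([u,u+\delta])\,e^{-s\,\mathrm{kl}(x,u+\delta)}\le\int_{m>u}e^{-s\,\mathrm{kl}(x,m)}\pi(dm)\le c\,e^{-(s-n_0)\mathrm{kl}(x,u)}.$$
The normalizing constant lies between $\pi(J_\delta)\exp(-s\max_{J_\delta\times J_\delta}\mathrm{kl})$ and $c$.

So, given $\epsilon$, we may choose $\delta$ such that $|s^{-1}\log G_{is}(u)+\mathrm{kl}(\mu_i,u)|\le\epsilon$ whenever $s$ is large and $\hat\mu_{is}\in J_\delta$. The same argument applies to $1-G_{is}(u)$ for $u<\mu_i$. Since $\mathbb P(\hat\mu_{is}\notin J_\delta)$ decays exponentially, parts (b) and (c) follow.

**Verifying Deep Traps.** The posterior is carried by $\mathcal M$. Let
$$O_s'=\frac{\int_{u_0<m\le u}L_s\,d\pi}{\int_{m>u}L_s\,d\pi}.$$
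Lemma B.1 with $j=0$ gives $\sum_s\mathbb EO'_s<\infty$. If $O_s(u_0)\le H$, then $O_s(u)\le(1+H)O_s'+H$. In that case
$$O_s(u)\le(1+H)O'_s+\min\{O_s(u),H\}\le(1+H)\big(O'_s+1-G_s(u)\big).$$
The right side has summable expectation.

**Proof of (4.2).** Now let $\mu_-=0$. On $\{S_{n_0}\le1\}$, the laws of the first $n_0$ rewards under $\mu_1$ and under $m_0$ have a ratio bounded above and below. Off this event, $M_{n_0}$ is bounded. Thus
$$\mathbb E\min\{1+M_{n_0},T\}\asymp\Lambda(T).$$
Fix $u\in(0,\mu_1)$. Conditional Jensen's inequality and (B.3) with $j=n_0$ give $U(u,T)\le c\Lambda(T)$. Conversely, $U(u,T)\ge\frac12\mathbb E\min\{O_{n_0}(u),T\}$ by (B.1). Now use (B.2) and the fact that $U(u,T)\ge U(u,1)>0$. We obtain $U(u,T)\asymp\Lambda(T)$.

**Proof of (4.1).** Fix $0<\bar u<\mu_2<\bar v<\mu_1$, and consider $\bar u\le u<\mu_2<v\le\bar v$. For any $n\ge n_0$,
$$\min\{W_1(v),T\}\le\min\Big\{\sum_{s\le n}N_s(v),T\Big\}+\mathbb 1\{N_{n_0}(v)<T\}\sum_{s>n}N_s(v).\tag{B.4}$$

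Given the first $n_0$ rewards, the two factors in the last term are independent. By (B.2) at $\bar u$, the first has conditional mean at most
$$\min\{1,TG_{n_0}(\bar u)\}\le\min\{1,cT/(1+M_{n_0})\}.$$
By (B.3), the second has conditional mean at most $c\gamma^n(1+M_{n_0})$. So the last term has expectation at most $c\gamma^n\Lambda(T)\le c\gamma^nU(u,T)$, with $c$ independent of $n$, $u$ and $v$. Given $\epsilon>0$, fix $n$ so that this is at most $\epsilon U(u,T)$.

By (B.2) and the continuity of $d_s$, we can now choose $u$ and $v$ so close to $\mu_2$ that
$$O_s(v)\le(1+\epsilon)O_s(u)+c\qquad\text{for all }s\le n.$$
Realize $N_s(x)=\lfloor\mathcal E_s/\log(1+1/O_s(x))\rfloor$ with independent standard exponential variables $\mathcal E_s$. Then $O_s(x)\mathcal E_s-1\le N_s(x)\le(O_s(x)+1)\mathcal E_s$. Consequently $N_s(v)\le(1+\epsilon)N_s(u)+c(1+\mathcal E_s)$ for $s\le n$.

**Putting It Together.** Substituting these bounds into (B.4) gives $U(v,T)\le(1+2\epsilon)U(u,T)+O(1)$. Since $U(\mu_2,T)$ lies between $U(u,T)$ and $U(v,T)$, Theorem 4.3 with $q$ replaced by $1$ proves (4.1). ∎

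### B.2 Proof of Supporting Lemmas

**Proof of Lemma B.1.** Let $m\le u$ and $m'\in J$ have natural parameters $\eta$ and $\eta'$. Put $h=\eta_1-\eta'>0$. For one reward of arm 1,
$$\log\mathbb E\frac{L_1(m)}{L_1(m')}=[\psi(\eta+h)-\psi(\eta)]-[\psi(\eta'+h)-\psi(\eta')].$$
By strict convexity, this is increasing in $\eta$ and negative at $\eta=\eta(u)$. By compactness of $J$, it is at most $\log\gamma$ for some $\gamma<1$.

Write $L_s=L_j\tilde L$, where $\tilde L$ is the likelihood of the later rewards. The Cauchy–Schwarz inequality gives
$$\frac1{\int_{m>u}L_s\,d\pi}\le\frac{\int_J\tilde L^{-1}L_j\,d\pi}{\big(\int_JL_j\,d\pi\big)^2}.$$
Multiply by $\int_E\tilde LL_j\,d\pi$, take conditional expectations, and use $\mathbb E[\tilde L(m)/\tilde L(m')]\le\gamma^{s-j}$. ∎

**Proof of Lemma B.2.** Regard each integral as a function of $y=S_s\ge0$. The function $M_s$ is non-increasing because $\eta(m)\le0$ for $m\le m_0$. For any $E'\subset(u,\mu_+)$, the ratio $\int_{m\le u}L_s\,d\pi\big/\int_{E'}L_s\,d\pi$ is non-increasing. To see this, multiply both integrals by $e^{-\eta(u)y}$. When $E'$ is an interval of positive length, the ratio is finite for $y\in s\mathcal M$, as is $M_s$. Both are therefore bounded when $y$ is bounded away from $0$.

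Fix $y_0\in s\mathcal M$. For $m>u$ and $0\le y\le y_0$, we have $e^{\eta(m)y}\le c\,e^{\eta(m)y_0}$. By dominated convergence, $\int_{m>u}L_s\,d\pi\to d_s(u)\in(0,\infty)$ as $y\downarrow0$. The function $d_s$ is continuous because $\pi$ is atomless. Also, $\int_{m\le u}L_s\,d\pi-M_s$ is bounded for $y\le y_0$, being an integral over a relatively compact interval. This proves (B.2).

Similarly, for a compact interval $J\subset(\bar v,\mu_1)$ of positive length, $\int_JL_j\,d\pi$ is bounded below near $y=0$. Hence $\int_{m\le\bar v}L_j\,d\pi\big/\int_JL_j\,d\pi\le c(1+M_j)$. Lemma B.1 and $O_s(u)\le O_s(\bar v)$ give (B.3). ∎

## Appendix C Proof of Theorem 4.6 and Proposition 4.8

We use Karamata's theorem (Feller, 1971, Section XIII.5). Let a measure on $[0,\infty)$ have distribution function $F$ and Laplace transform $\hat F$. Let $a\ge0$, and let $g$ be slowly varying at $0$. Then
$$F(x)\sim x^ag(x)\ \text{ as }x\downarrow0\quad\Longleftrightarrow\quad\hat F(\lambda)\sim\Gamma(a+1)\lambda^{-a}g(1/\lambda)\ \text{ as }\lambda\to\infty.$$
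The same holds with $0$ and $\infty$ interchanged.

**Lemma C.1.** Suppose that $z\,\mathbb P(O_s(u)>z)\to\kappa_s\in(0,\infty)$ as $z\to\infty$, for each $s$. Suppose also that
$$\lim_{n\to\infty}\limsup_{T\to\infty}\frac{\mathbb E\min\{\sum_{s>n}N_s(u),T\}}{\log T}=0.$$
Then $U(u,T)/\log T\to\sum_s\kappa_s<\infty$.

*Proof.* Integrating the tail of $O_s(u)$ in the last two bounds of (B.1) gives $\mathbb E\min\{N_s(u),T\}\sim\kappa_s\log T$. The claim follows from
$$\sum_{s\le n}\min\{N_s,\lfloor T/n\rfloor\}\le\min\{W_1,T\}\le\sum_{s\le n}\min\{N_s,T\}+\min\Big\{\sum_{s>n}N_s,T\Big\}.\qquad∎$$

**Proof of Theorem 4.6(i).** Put $c_1=c_0\Gamma(\alpha+1)$. Apply Karamata's theorem to the measures $x^j\rho(dx)$ for $j=0,1,2$. As $\lambda\to\infty$,
$$e^{\psi(-\lambda)}\sim c_1\lambda^{-\alpha},\qquad\psi''(-\lambda)\sim\alpha\lambda^{-2}.\tag{C.1}$$
The $s$-fold convolution of $\rho$ has Laplace transform $e^{s\psi(-\lambda)}$. Hence, as $y\downarrow0$,
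$$\mathbb P(S_s\le y)\sim e^{-s\psi(\eta_1)}\frac{c_1^s\,y^{\alpha s}}{\Gamma(\alpha s+1)}.\tag{C.2}$$
At $S_s=y$, (C.1) also gives
$$M_s=\int_0^\infty e^{-\lambda y-s\psi(-\lambda)}\sqrt{\psi''(-\lambda)}\,d\lambda\sim\sqrt\alpha\,c_1^{-s}\,\Gamma(\alpha s)\,y^{-\alpha s}.$$
Combining these with (B.2), we find
$$z\,\mathbb P(O_s(\mu_2)>z)\to\kappa_s=\frac{e^{-s\psi(\eta_1)}}{s\sqrt\alpha\,d_s(\mu_2)}.$$

By (B.3) and conditional Jensen's inequality,
$$\mathbb E\min\Big\{\sum_{s>n}N_s(\mu_2),T\Big\}\le\mathbb E\min\{c\gamma^n(1+M_{n_0}),T\}.$$
Since $\mathbb P(M_{n_0}>z)=O(1/z)$, the limit superior of this quantity divided by $\log T$ is at most $c\gamma^n$. Lemma C.1 and (4.1) finish the proof. ∎

**Proof of Theorem 4.6(ii).** For Gamma rewards, $\alpha=k$ and $\psi(\eta(m))=k\log m$ up to an additive constant. The prior is $\sqrt k\,dm/m$, which is admissible for every $n_0\ge1$. The integral in part (i) equals $r^{-ks}/(s\sqrt k)$, so $\kappa_s=r^{ks}$. Sum the geometric series. ∎

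**Proof of Theorem 4.6(iii).** Choose $\beta>0$ with $a=1/(2\beta+1)$. Let $\rho$ be the law on $(0,1]$ with $\rho((0,x])=(\log(e/x))^{-\beta}$. Karamata's theorem gives
$$e^{\psi(-\lambda)}\sim(\log\lambda)^{-\beta},\qquad\int x^je^{-\lambda x}\rho(dx)\sim\beta\lambda^{-j}(\log\lambda)^{-\beta-1}\quad(j=1,2).$$
Thus $\psi''(-\lambda)\sim\beta/(\lambda^2\log\lambda)$, and
$$e^{-\psi(-\lambda)}\sqrt{\psi''(-\lambda)}\sim\sqrt\beta\,\lambda^{-1}(\log\lambda)^{\beta-1/2}.$$

The posterior after one reward $y\in(0,1)$ is therefore integrable as $\eta\to-\infty$. It is also integrable as $\eta\to\infty$, because $\psi''\le1/4$ and $e^{\psi(\eta)}\ge e^{\eta y'}\rho([y',1])$ for $y<y'<1$ and $\eta>0$.

Let $m_0$ be the mean of $\rho$. Another application of Karamata's theorem gives $M_1\asymp(\log(1/y))^{\beta+1/2}$ as $y\downarrow0$. Hence $\mathbb P_{m_0}(M_1>z)\asymp z^{-2\beta/(2\beta+1)}$, and so $\Lambda(T)\asymp T^a$. Apply Theorem 4.4. ∎

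**Proof of Proposition 4.8.** The posterior of the rate is Gamma with shape $s+1$ and rate $S_s$. Thus $G_1(\mu_2)\sim S_1^2/(2\mu_2^2)$ as $S_1\downarrow0$. With $r=\mu_2/\mu_1$, this gives $\mathbb P(G_1(\mu_2)\le g)\sim r\sqrt{2g}$ as $g\downarrow0$. By Karamata's theorem,
$$\mathbb P(N_1(\mu_2)\ge t)=\mathbb E(1-G_1(\mu_2))^t\sim r\sqrt{\pi/(2t)}.$$
Summing over $t\le T$ gives $\mathbb E\min\{N_1(\mu_2),T\}\sim r\sqrt{2\pi T}$.

For the later phases, $M_2\asymp S_2^{-3}$ near $0$ and $\mathbb P(S_2\le y)\asymp y^2$. So $\mathbb P(M_2>z)=O(z^{-2/3})$. By (B.3) with $j=2$, the phases $s\ge2$ add $O(T^{1/3})$ to $U(\mu_2,T)$. Apply (4.1). ∎

## Appendix D Proof of Theorem 4.9

For $u\ge\hat\mu_{is}$, we have $G_{is}(u)=\frac p2e^{-s\,\mathrm{kl}(\hat\mu_{is},u)}$. For $u<\hat\mu_{is}$, the same expression equals $1-G_{is}(u)$. The Chernoff bound and the continuity of $\mathrm{kl}$ give Assumption 4.1 with $I_i=\mathrm{kl}(\mu_i,\cdot)$.

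**Bounding the Later Phases.** Fix $u\in(0,\mu_1)$. On $\{\hat\mu_{1s}>u\}$, we have $O_s(u)\le2(1-G_s(u))$, which has summable expectation.

For $x\le u$, the integral formula for $\mathrm{kl}$ gives $\mathrm{kl}(x,\mu_1)\ge\mathrm{kl}(x,u)+\mathrm{kl}(u,\mu_1)$. So on $\{\hat\mu_{1s}\le u\}$,
$$O_s(u)\le a_se^{Y_s},\qquad a_s=\tfrac2pe^{-s\,\mathrm{kl}(u,\mu_1)},\qquad Y_s=s\,\mathrm{kl}(\hat\mu_{1s},\mu_1)\mathbb 1\{\hat\mu_{1s}\le\mu_1\}.$$
The Chernoff bound gives $\mathbb P(Y_s>z)\le e^{-z}$. Hence $\mathbb E\min\{e^{Y_s},e^z\}\le1+z$ for $z\ge0$. In particular,
$$\mathbb E\min\{a_se^{Y_s},T\}\le a_s\big(1+\log^+(T/a_s)\big).$$
Since $a_s$ decays geometrically, the second hypothesis of Lemma C.1 holds.

**Verifying Deep Traps.** We have $\mathrm{kl}(x,u)=\psi^*(x)-\eta(u)x+\psi(\eta(u))$, where $\psi^*$ is the convex conjugate of $\psi$. By (C.1), as $x\downarrow0$,
$$e^{\mathrm{kl}(x,u)}\sim e^{\psi(\eta(u))}c_1^{-1}\big(\alpha/(ex)\big)^\alpha.\tag{D.1}$$
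Also $\mathrm{kl}(x,u)\to\infty$ as $u\downarrow0$ with $x>0$ fixed, so the draws are positive.

If $O_s(u_0)\le H$, then either $\hat\mu_{1s}\ge u_0$ or $\mathrm{kl}(\hat\mu_{1s},u_0)\le\log(1+H)$. By (D.1), this forces $\hat\mu_{1s}\ge x_0$ for some $x_0\in(0,u_0]$ independent of $s$. Then $Y_s\le s\,\mathrm{kl}(x_0,\mu_1)$. The part of the sum in Definition 4.2 on which $\hat\mu_{1s}\le u$ is therefore at most $\sum_sa_s(1+s\,\mathrm{kl}(x_0,\mu_1))<\infty$. The other part was bounded above.

**Putting It Together.** Combining (D.1) with (C.2) at $y=sx$ gives
$$z\,\mathbb P(O_s(u)>z)\to\kappa_s(u)=\frac2p\,\frac{(\alpha s/e)^{\alpha s}}{\Gamma(\alpha s+1)}\,e^{-s(\psi(\eta_1)-\psi(\eta(u)))}.$$
The middle factor is at most $1$, and $\psi$ is strictly increasing. So $\sum_s\kappa_s(u)$ is continuous on $(0,\mu_1)$. Apply Lemma C.1 and Theorem 4.3, and let $u,v\to\mu_2$. ∎

## Appendix E Proof of Theorem 5.1

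In this appendix, $c$ is an absolute constant. Bounded variance and our assumption on $\mathcal M$ force $\psi$ to be finite on $\mathbb R$. Since $\psi''\le V$, the rewards are sub-Gaussian with variance proxy $V$.

If $x$ lies between $\hat\mu_s$ and $x'$, then (3.1) gives
$$L_s(x')\le L_s(x)\,e^{-s\,\mathrm{kl}(x,x')}\le L_s(x)\,e^{-s(x-x')^2/(2V)}.\tag{E.1}$$
So the integral of $L_s$ beyond $x$, on the side away from $\hat\mu_s$, is at most $L_s(x)\sqrt{\pi V/(2s)}$. In particular, the posterior is proper.

Let $p\in\{1,1/K\}$ and $0<\epsilon<\Delta_i/3$. Put $u=\mu_1-\epsilon$, and assume $\ell=\log(pT\epsilon^2/V)\ge1$. Each pull of arm $i$ after initialization either occurs in a $u$-low round (term $A$) or is counted by $B_i(u)$ (term $B$).

**Bounding Term $A$.** By Lemma A.1, the expected number of $u$-low rounds up to time $T$ is at most $U(u,T)$. Write $O_s$ for the odds of the posterior at $u$, before the greedy step. After the greedy step, the odds are at most $(O_s+\mathbb 1\{\hat\mu_{1s}\le u\})/p$.

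Following Jin et al. (2022), we restrict to a lower confidence bound. Let $z_s=\epsilon+\sqrt{4V\log^+(pT/s)/s}$. Lemma 9.3 of Lattimore and Szepesvári (2020) concerns averages $\bar X_s$ of independent centered 1-sub-Gaussian variables. It states that, for $\delta\in(0,1)$ and $\Delta>0$,
$$\mathbb P\Big(\exists s\ge1:\ \bar X_s+\sqrt{\tfrac4s\log^+\tfrac1{s\delta}}+\Delta\le0\Big)\le\frac{15\delta}{\Delta^2}.$$
Apply it with $\delta=1/(pT)$ and $\Delta=\epsilon/\sqrt V$. Together with $\sum_s\mathbb P(\hat\mu_{1s}\le u)\le2V/\epsilon^2$, this gives
$$U(u,T)\le\frac{17V}{p\epsilon^2}+\frac1p\sum_s\mathbb E\big[O_s\mathbb 1\{\hat\mu_{1s}\ge\mu_1-z_s\}\big].\tag{E.2}$$

Put $w_s=(4/\epsilon)e^{-s\epsilon^2/(32V)}$, and consider two cases.

*Case 1: $\hat\mu_{1s}\ge u+\epsilon/2$.* Restrict the denominator of $O_s$ to $[u+\epsilon/4,u+\epsilon/2]$. By (E.1), the denominator is at least $L_s(u)/w_s$. Hence $O_s\le w_s\sqrt{\pi V/(2s)}$.

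*Case 2: $\hat\mu_{1s}<u+\epsilon/2$.* Restrict the denominator to $[\mu_1-\epsilon/2,\mu_1-\epsilon/4]$. By (E.1), it is at least $L_s(\mu_1)/w_s$. By a change of measure, this case contributes at most
$$w_s\int_{m\le u}\mathbb P_m(\hat\mu_s\ge\mu_1-z_s)\,dm\le w_s\Big(z_s+\sqrt{\pi V/(2s)}\Big).$$

The sum in (E.2) is thus at most $\sum_sw_s(z_s+\sqrt{2\pi V/s})$. Use $\log^+(pT/s)\le\ell+\log^+(V/(s\epsilon^2))$, and compare the resulting decreasing summands with integrals. We obtain
$$U(u,T)\le\frac{cV\sqrt\ell}{p\epsilon^2}.\tag{E.3}$$

**Bounding Term $B$.** Let $k_i=\mathrm{kl}(\mu_i+2\epsilon,u)$, and suppose that $\hat\mu_{is}\le\mu_i+\epsilon$. Restrict the normalizing integral of the posterior to $[\mu_i+\epsilon,\mu_i+2\epsilon]$. By (E.1), the draw of arm $i$ exceeds $u$ with probability at most
$$p\sqrt{\pi V/(2s\epsilon^2)}\;e^{-sk_i}.$$
For $s\ge2V/\epsilon^2+\ell/k_i$, this is at most $V/(T\epsilon^2)$. Also $\sum_s\mathbb P(\hat\mu_{is}>\mu_i+\epsilon)\le2V/\epsilon^2$. Counting as in Lemma A.2 gives
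$$\mathbb EB_i(u)\le\frac\ell{k_i}+\frac{5V}{\epsilon^2}.\tag{E.4}$$

**Putting It Together.** For $p=1$, (E.3) and (E.4) give the inequality in (i). For either value of $p$, divide by $\log T$, let $T\to\infty$, and then let $\epsilon\downarrow0$. This proves asymptotic optimality.

For $p=1$, take $\epsilon=\Delta_i/4$ when $T\Delta_i^2\ge16eV$, and use $T_i(T)\le T$ otherwise. This gives
$$\Delta_i\mathbb E[T_i(T)]\le\Delta_i+\frac{cV\log(e+T\Delta_i^2/V)}{\Delta_i}.$$
The sub-UCB bound follows because $V\log(1+\Delta_i^2/V)\le\Delta_i^2$. The worst-case bound follows by splitting the arms at the gap $\sqrt{VK\log K/T}$.

For $p=1/K$, put $\epsilon_j=2^j\sqrt{eKV/T}$ for $j\ge0$. The arms with $\Delta_i\le4\epsilon_0$ cost at most $4\epsilon_0T$. The arms with $4\epsilon_j<\Delta_i\le8\epsilon_j$ share the single bound (E.3) with $\epsilon=\epsilon_j$, and each has $k_i\ge\epsilon_j^2/(2V)$. By (E.3) and (E.4), together they cost at most $cKV(1+j)/\epsilon_j$ after initialization. Summing over $j$ proves (ii). ∎
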